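# Small Initialization Destroys Benign Overfitting in Two-layer Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Small initialization is usually considered good for generalization, and guarantees of benign overfitting under label noise typically bound the initialization only from above. We show that for the two-layer convolutional neural network (CNN) with $\mathrm{ReLU}^q$ activation, $q>2$, the initialization can be too small, however strong the signal is. We study gradient flow on signal-noise patch data with flipped labels, as the dimension $d$ tends to infinity. Let $\sigma_0$ be the initialization scale and $\sigma_p$ the noise level. If $\sigma_0\sigma_pd\gg(\log d)^{1/q}$, overfitting is benign. If $\sigma_0\sigma_pd\ll(\log d)^{1/q}$, the CNN first learns the Bayes classifier and then loses it: once it fits the training set, it gives the same label to almost every test point, and it does so forever. This happens with high probability when the two classes have different positive flip rates, and with probability bounded away from zero when the rates are equal. The rates may be arbitrarily small constants. The cause is that memorization spreads from mislabeled examples to correctly labeled ones through the $d^{-1/2}$ correlations between their noise patches.

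## 1 Introduction

An over-parameterized model can fit noisy training data and still predict well. This is called *benign overfitting* (Bartlett et al., 2020). Cao et al. (2022) explained it for a two-layer CNN with activation $\max\{0,z\}^q$, $q>2$, as a competition between learning a signal patch and memorizing noise patches. With $n$ examples and signal-to-noise ratio $\mathrm{SNR}$, the signal wins when $n\cdot\mathrm{SNR}^q$ is large and loses when it is small.

Two details of that paper motivate this one. Its authors remark, without proof, that adding label noise would not alter their message. They also impose an unusual *lower* bound on the initialization, which for $\mathrm{SNR}\le1$ reads $\sigma_0\sigma_pd\ge\tilde\Omega(n)$. It looks like a technical convenience, and analyses that do include label noise, for other activations, assume only upper bounds (Frei et al., 2022; Kou et al., 2023). We therefore ask:

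*If the signal is strong and a few labels are wrong, can the initialization be too small for overfitting to be benign?*

It can. A filter that memorizes one noise patch acquires a response of order $d^{-1/2}$ to every other noise patch. If this exceeds the initialization, the filter quickly memorizes a constant fraction of all examples with the same observed label, including correctly labeled ones. A memorized example has almost no gradient, so it stops supporting the signal. After a few such waves, the mislabeled examples of one class outnumber its remaining clean examples, and they reverse the response to the signal.

Our contributions are as follows.

- We prove that above the scale $\sigma_0\sigma_pd=(\log d)^{1/q}$, overfitting is benign for all flip rates below $1/2$ and for unbounded training time.
- We prove that below this scale the CNN can collapse permanently to a constant classifier, at arbitrarily large $\mathrm{SNR}$. The two results give a phase transition in the initialization. With label noise, the lower bound of Cao et al. is thus necessary, and its dependence on $d$ is correct up to logarithms.
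- We derive a limit process for the spread of memorization. We show that each wave removes a constant fraction, and spares a constant fraction, of any large set of examples with its label.

The results concern gradient flow, and $d$ tends to infinity with the sample size, width and $\mathrm{SNR}$ fixed. We do not bound how large $d$ must be.

**Notation.** We write $x_+=\max\{x,0\}$ and $\Phi$ for the standard normal distribution function. Norms are Euclidean. The symbols $O,\Omega,\Theta,o$ refer to $d\to\infty$ and are uniform over the stated time ranges. Their constants, and $C$, may depend on everything that is fixed in this limit. The exceptions are Appendices A and E, where $d$ does not appear, limits refer to $n\to\infty$, and constants depend only on $q,p_\pm,D$ from Condition 4.2.

## 2 Related Work

Chatterji and Long (2021) proved benign overfitting with label noise for linear classifiers, and Frei et al. (2022) proved it for smoothed leaky ReLU networks. Kou et al. (2023) found the sharp signal threshold for ReLU CNNs, assuming $\sigma_0\sigma_pd\lesssim\sqrt n$ and $n\cdot\mathrm{SNR}^2\lesssim1$. Known causes of harmful overfitting include a weak signal (Cao et al., 2022; Kou et al., 2023; George et al., 2023) and too little over-parameterization (Wen et al., 2022).

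Two papers are closest to our question. Shang et al. (2024) showed that a small initialization of a trainable output layer raises the signal strength that a ReLU CNN needs. Han et al. (2025) showed that a ReLU CNN with class-dependent flips and $n\cdot\mathrm{SNR}^2\asymp1$ fits clean examples before noisy ones. Their lower bound on the error uses a test distribution that reuses the training noise. Our failure occurs on fresh test data, and a stronger signal does not remove it.

Large initialization is known to harm generalization (Mehta et al., 2020; Woodworth et al., 2020). Small initialization can prevent interpolation (Boursier and Flammarion, 2025) or cause a temporary drop in accuracy (Gusev et al., 2026). Here the network interpolates and the drop is permanent.

We use the signal-noise decomposition of Cao et al. and the margin monotonicity of Lyu and Li (2020). Expressing weights through integrated residuals comes from the study of diagonal networks (Woodworth et al., 2020; Pesme and Flammarion, 2023). Limit processes that alternate plateaus with fast transitions appear in Jacot et al. (2021), Pesme and Flammarion (2023), Kunin et al. (2025) and, for orthogonal inputs, Town et al. (2026). Our waves would not occur if the noise patches were exactly orthogonal.

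## 3 Problem Setup

We use the model of Cao et al. with label noise added. Fix flip rates $0<p_-\le p_+<1/2$. By symmetry, their order loses no generality.

**Definition 3.1.** Fix $\mu\in\mathbb R^d$. An example $(x,\hat y,y)$ is generated as follows.

1. The true label $\hat y$ is uniform on $\{\pm1\}$. The observed label $y$ equals $-\hat y$ with probability $p_{\hat y}$, and $\hat y$ otherwise.
2. The noise $\xi\sim N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$ is independent of the labels.
3. The input $x$ has two patches, $\hat y\mu$ and $\xi$.

We set $\mathrm{SNR}=\|\mu\|/(\sigma_p\sqrt d)$ and draw $n$ independent examples. An example is *positive* or *negative* according to its observed label. *Cluster* $c$ consists of the $n_c$ examples with $\hat y_i=c$. It splits into the *groups* $I_{c,j}=\{i:\hat y_i=c,\ y_i=j\}$, of sizes $n_{c,j}$.

**Two-layer CNNs.** With $\sigma(z)=z_+^q$, the network is
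$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\sigma(\langle w_{j,r},\hat y\mu\rangle)+\sigma(\langle w_{j,r},\xi\rangle)\big].$$
Its weights start as independent $N(0,\sigma_0^2)$ variables. They follow the gradient flow of
$$L_S(W)=\frac1n\sum_{i=1}^n\ell(y_if(W,x_i)),\qquad \ell(z)=\log(1+e^{-z}).$$
The flow exists for all time, since $L_S\ge0$ has a locally Lipschitz gradient. Let $T_{\rm fit}$ be the first time at which $L_S\le1/(2n)$. From then on, every training margin $y_if(W,x_i)$ exceeds $0.4$. The test error is $\mathrm{Err}(W)=\mathbb P(\hat yf(W,x)\le0)$, which is zero for the Bayes classifier.

## 4 Main Results

We measure memorization with the signal-noise decomposition.

**Definition 4.1.** Write
$$w_{j,r}(t)=w_{j,r}(0)+j\gamma_{j,r}(t)\frac{\mu}{\|\mu\|^2}+\sum_{i=1}^n\rho_{j,r,i}(t)\frac{\xi_i}{\|\xi_i\|^2}.$$
Example $i$ is *memorized* at time $t_i=\inf\{t:\max_r\rho_{y_i,r,i}(t)\ge1\}$, by the filter that attains the maximum. Before $t_i$ it is *free*. Below, "coefficient" always means one of the $\rho_{j,r,i}$.

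**Condition 4.2.** Fix $q>2$, the rates $p_\pm$, and a constant $D\ge3$. Suppose that:

1. The width satisfies $n^3\le m\le n^D$.
2. The signal satisfies $n\cdot\mathrm{SNR}^q\ge\log^2n$.
3. The dimension $d$ tends to infinity with $n$, $m$ and $\mathrm{SNR}$ fixed.
4. The scale $s=\sigma_0\sigma_p\sqrt d$ satisfies $s\ge d^{-D}$ and $s\to0$.

The lower bound on $m$ makes the best initial filters of different examples distinct. The second item puts us on the benign side of the threshold of Cao et al., and there is no upper bound on $\mathrm{SNR}$. The last item says that the initial pre-activations are small, but only polynomially so.

In both theorems, $\delta,\epsilon>0$ are arbitrary, $n\ge n_0(\delta,q,p_\pm,D)$, and $d$ is sufficiently large.

**Theorem 4.3.** *Under Condition 4.2, suppose that $\sigma_0\sigma_pd/(\log d)^{1/q}\to\infty$. Then with probability at least $1-\delta$:*

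1. *The training loss tends to zero as $t\to\infty$.*
2. *The CNN generalizes: $\mathrm{Err}(W(t))\le\epsilon$ for all $t\ge T_{\rm fit}$.*

This confirms the remark of Cao et al. in our limit, provided that the initialization is not too small. Our main result shows that the proviso is needed.

**Theorem 4.4.** *Under Condition 4.2, suppose that $\sigma_0\sigma_pd/(\log d)^{1/q}\to0$. The following hold with probability at least $1-\delta$ if $p_-<p_+$, and with probability at least a constant $\pi_*(q,p_+,D)>0$ if $p_-=p_+$.*

1. *The CNN first generalizes: $\mathrm{Err}(W(T_{\rm early}))\le\epsilon$ at some time $T_{\rm early}<T_{\rm fit}$.*
2. *The training loss tends to zero as $t\to\infty$.*
3. *At some time after $T_{\rm fit}$, the memorized examples are exactly the positive ones.*
4. *The CNN becomes a constant classifier: for all $t\ge T_{\rm fit}$,*
$$\mathbb P\big(f(W(t),x)\ge0\big)\le\epsilon,\qquad\text{and hence}\qquad\mathrm{Err}(W(t))\ge\tfrac12-\epsilon .$$

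Only the window $\sigma_0\sigma_pd=\Theta((\log d)^{1/q})$ separates the two regimes. The constant $\pi_*$ does not depend on $n$ or $\mathrm{SNR}$. So even with symmetric flips, neither more data nor a stronger signal makes the failure probability vanish. Label noise is essential: without it, small initialization is harmless (Remark C.1).

**Comparison with harmful overfitting at low SNR.** In the harmful regime of Cao et al., the signal coefficients never leave the scale of the initialization. In Theorem 4.4, signal learning wins that competition, and early stopping gives an almost Bayes optimal classifier. The damage is done afterwards, while the network fits the wrong labels.

## 5 Overview of Proof Technique

**Main challenges.** Existing analyses of this model treat the correlations $\langle\xi_i,\xi_k\rangle$ as error terms. In Theorem 4.4 they drive the dynamics. They also determine the order of memorization, which in turn determines which correlations matter. Finally, we must control a number of waves that grows with $n$, and then all later times.

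### 5.1 Clocks for the Signal-Noise Decomposition

Rescaling inputs and weights inversely changes only the speed of the flow. We therefore assume that $\sigma_p^2d=1$, so that $\|\mu\|=\mathrm{SNR}$ and $\sigma_0=s$, and that $\dot W=-(nm/q)\nabla L_S$. Put $\kappa=q-2$ and $\psi(z)=1/(1+e^z)$, and define
$$\lambda_i=\psi(y_if(W,x_i)),\qquad\Lambda_i(t)=\int_0^t\lambda_i,$$
$$A_c=\sum_{i:\hat y_i=c}y_i\Lambda_i,\qquad M_c=\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},c\mu\rangle).$$
We call $\Lambda_i$ the *clock* of example $i$. The quantity $M_c$ is the output on the signal patch of cluster $c$.

As $d\to\infty$, the variables $\sqrt d\langle\xi_i,\xi_k\rangle$ for $i<k$ and $\langle w_{j,r}(0),\xi_i\rangle/s$ converge jointly in law to independent standard normals $G_{ik}=G_{ki}$ and $g_{j,r,i}$. Also $\|\xi_i\|\to1$ and $\|w^\perp_{j,r}(0)\|/(s\sqrt d)\to1$, where $\perp$ removes the component along $\mu$. All these variables are independent of the labels and of the standard normals $g'_{j,r}=\langle w_{j,r}(0),\mu\rangle/(s\|\mu\|)$.

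By Skorokhod's representation theorem, we may keep the labels and $g'$ fixed and assume that the convergence is almost sure. We then argue for a fixed outcome. With $z_{j,r,i}=\langle w_{j,r},\xi_i\rangle$, the flow gives
$$\dot\rho_{j,r,i}=jy_i\|\xi_i\|^2\lambda_i\,(z_{j,r,i})_+^{q-1},\tag{5.1}$$
$$z_{j,r,i}=\rho_{j,r,i}+s\,(g_{j,r,i}+o(1))+d^{-1/2}\sum_{k\ne i}(G_{ik}+o(1))\,\rho_{j,r,k}.\tag{5.2}$$
In particular, every coefficient is monotone in time. The relevant scales are
$$\rho_*=(\tfrac12m\kappa\log d)^{1/q},\qquad\varepsilon=\rho_*/\sqrt d,\qquad T_{\rm s}=s^{-\kappa},\qquad T_{\rm f}=\varepsilon^{-\kappa},\qquad T^*=d\,T_{\rm s}.$$
Here $\varepsilon$ is the size of the last term of (5.2) for a filter that has memorized an example. Theorem 4.3 is the case $\varepsilon=o(s)$. Theorem 4.4 is the case $s=o(\varepsilon)$, in which $T_{\rm s}$ is a slow time scale and $T_{\rm f}$ a fast one.

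Define the *thresholds*
$$\tau_{j,r,i}=\frac{(g_{j,r,i})_+^{-\kappa}}{\kappa},\qquad\tau_i=\min_r\tau_{y_i,r,i},\qquad b_{c,j}=\frac{(\max_rc\,g'_{j,r})_+^{-\kappa}}{\kappa\,\mathrm{SNR}^q},$$
with $0^{-\kappa}=\infty$. Let $r(i)$ attain the minimum, and put $\tau^-=\min_{i:y_i=-1}\tau_i$. Without the last term of (5.2), example $i$ would be memorized when its clock reached about $\tau_iT_{\rm s}$.

All statements about the flow hold almost surely on the typical event $\mathcal E$ of Lemma A.2. The first says that the signal output depends only on a signed sum of clocks, which is confined to an interval.

**Lemma 5.1.** *At all times the gap $\Delta_{c,j}=b_{c,j}T_{\rm s}-jA_c$ is positive, and*
$$jM_c\le(\kappa\|\mu\|^2\Delta_{c,j})^{-q/\kappa},\qquad\sum_{j,r}\sigma(\langle w_{j,r},c\mu\rangle)\le m|M_c|+o(1).$$
*Moreover, $M_c$ is an increasing function of $A_c$, with derivative $O((1+|M_c|)^2)$.*

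The second says that one example which escapes memorization decides the prediction on its whole class.

**Lemma 5.2.** *Suppose that all clocks are $O(T_{\rm s})$ at time $T^*$. Then $L_S(W(T^*))=O(1/d)$, and $L_S\to0$ as $t\to\infty$. If in addition $\max_r\rho_{y_k,r,k}(T^*)=o(1)$ for an example $k$, then*
$$\sup_{t\ge T_{\rm fit}}\mathbb P\big(y_kf(W(t),x)\le0\ \big|\ \hat y=\hat y_k\big)=o(1).$$

For Theorem 4.3 we find a correctly labeled such example in each cluster (Appendix C). For Theorem 4.4 we show that all negative examples escape memorization.

### 5.2 Waves of Memorization

The following process describes the flow for small initialization, as long as only positive examples are memorized.

**Definition 5.3 (Wave process).** The state consists of clocks $\theta_i$, initially zero, and a set $R$ of free positive examples, initially all of them. Negative examples are always free. Let $N_{c,j}$ count the free members of $I_{c,j}$, and put $\alpha_c=\sum_{i:\hat y_i=c}y_i\theta_i$. Cluster $c$ is *pinned* if $j\alpha_c=b_{c,j}$ and $N_{c,j}>N_{c,-j}$ for some $j$. A free example $i\in I_{c,j}$ has rate
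$$\nu_i=\frac{N_{c,-j}}{N_{c,+}+N_{c,-}}\ \text{ if cluster $c$ is pinned},\qquad\nu_i=\frac12\ \text{ otherwise}.\tag{5.3}$$
Two phases alternate.

- *Plateau.* In slow time, the clocks of free examples advance at the rates $\nu_i$, and the other clocks stand still. The plateau ends when some $i\in R$, the *trigger*, has $\theta_i=\tau_i$.
- *Wave.* Slow time stops, and the trigger moves from $R$ to a new set $S$. In fast time $\zeta$, each $k\in R$ follows
$$\frac{dx_k}{d\zeta}=\nu_k(x_k+h_k)_+^{q-1},\qquad x_k(0)=0,\qquad h_k=\sum_{i\in S}G_{ik}.$$
When the scalar $x_k$ blows up, $k$ moves from $R$ to $S$, and the rates and fields $h$ are updated. Simultaneous blow-ups are processed in order of index. The wave ends when $x_k+h_k\le0$ for all $k\in R$.

Let $\omega_k$ be the slow time of wave $k$, and let $R_k$ be the set $R$ after it.

The rates of positive examples are bounded below, so every wave ends in finite fast time. During a plateau, $\alpha_c$ moves at speed $(N_{c,+}-N_{c,-})/2$ until it is stopped at an endpoint of $[-b_{c,-},b_{c,+}]$.

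**Proposition 5.4.** *Let $s=o(\varepsilon)$. Suppose that $R_K$ meets both clusters and that every negative clock at time $\omega_K$ is below $\tau^-$. Then for large $d$ there is a time $U_K=(\omega_K+o(1))T_{\rm s}$ at which the free examples are exactly $R_K$ and the negative examples. Moreover, $\Lambda_i(U_K)/T_{\rm s}\to\theta_i(\omega_K)$ for all $i$.*

The main probabilistic estimate bounds the size of a wave from both sides.

**Lemma 5.5.** *There is $\pi_0(q,p_+)>0$ such that the following holds for large $n$ and labels satisfying (E1) of Lemma A.2. Condition on the process up to the removal of a trigger, and fix $Q\subseteq R$ with $|Q|\ge\sqrt n$. With probability at least $1-\exp(-n^{1/5})$, between $\pi_0|Q|$ and $\frac23|Q|$ members of $Q$ survive the wave.*

The upper bound depletes the correctly labeled positive examples. The lower bound keeps enough mislabeled positive examples to trigger the next wave soon.

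Now set $K=\lceil3\log\log n\rceil$ and
$$\bar\theta_c=\frac1{n_{c,-}}\Big(b_{c,-}+\sum_{i\in I_{c,+}\setminus R_K}\theta_i(\omega_K)+\sum_{i\in I_{c,+}\cap R_K}\tau_i\Big).\tag{5.4}$$
This bounds how far the negative clocks of cluster $c$ can advance, even if every positive example left after $K$ waves runs to its own threshold. Let $\mathcal G$ be the event that $K$ waves occur, $R_K$ meets both clusters, and $\max_c\bar\theta_c<\tau^-$.

**Proposition 5.6.** *As $n\to\infty$, uniformly over the admissible $m$ and $\mathrm{SNR}$, the probability of $\mathcal G$ tends to one if $p_-<p_+$. It stays above a positive constant if $p_-=p_+$.*

**Proof of Theorem 4.4.** We show that almost surely on $\mathcal E\cap\mathcal G$, the four statements hold for all large $d$. Lemma A.2, Proposition 5.6 and Fatou's lemma then give the probabilities.

Since $\alpha_c\ge-b_{c,-}$, the negative clocks of cluster $c$ are at most $\bar\theta_c$ at time $\omega_K$. So Proposition 5.4 applies. Choose $\theta'$ with $\max_c\bar\theta_c<\theta'<\tau^-$. Let $t'$ be the first time at which a negative clock reaches $\theta'T_{\rm s}$, or $T^*$ if that is earlier.

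On $[0,t']$, all coefficients of the filters $w_{-1,r}$ are $O(s)$ by Lemma B.3(a). Hence the negative examples of cluster $c$ are free and have margins $-M_c+o(1)$, by (B.1). Their clocks therefore agree up to a factor $1+o(1)$.

A positive example $i\notin R_K$ has $\Lambda_i(t')\le(\theta_i(\omega_K)+o(1))T_{\rm s}$, by Proposition 5.4 and Lemma B.2(a). An example $i\in R_K$ has $\Lambda_i(t')\le(\tau_i+o(1))T_{\rm s}$, by Lemma B.4. Since $A_c>-b_{c,-}T_{\rm s}$, every negative clock of cluster $c$ is at most $(\bar\theta_c+o(1))T_{\rm s}$. This forces $t'=T^*$.

Lemma 5.2 now applies to a negative example from each cluster, which proves statements 2 and 4. At time $T^*$ all margins are at least $\log d-O(1)$. The negative examples then give $M_c<0$, so by (B.1) every positive example is memorized. This proves statement 3.

For statement 1, take $\tau_*$ and $u=\tau_*/\log n$ from Appendix A, and let $T_{\rm early}=\tau_*T_{\rm s}/4$. Since $\lambda_i\le1$, (E3) and Lemma B.3(a) show that all coefficients are $O(s)$ up to this time. Hence
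$$c\dot A_c=n_c\psi(cM_c)-n_{c,-c}+o(1).$$
Fix $M_0>0$ with $\psi(M_0)>p_+$. While $cM_c\le M_0$, the right side is at least $n/C_1$, where $C_1$ depends only on $p_+$. As $cA_c<nuT_{\rm s}$, the output $cM_c$ reaches $M_0$ by time $C_1uT_{\rm s}<T_{\rm early}$, and it stays at least $M_0$ until $T_{\rm early}$. The output on a test noise patch is $o(1)$ in expectation by (B.3), so $\mathrm{Err}(W(T_{\rm early}))=o(1)$. Mislabeled examples still have negative margins, so $T_{\rm early}<T_{\rm fit}$. ∎

## 6 Conclusion and Future Work

With label noise, the signal-to-noise ratio alone does not decide whether a $\mathrm{ReLU}^q$ CNN overfits benignly. The initialization must also exceed the response that memorizing one example creates on the others. Below that scale, the network can memorize all examples with one label and assign the other label to everything else.

The main open problem is to prove Theorem 4.4 with $d$ polynomial in $n$, which appears to require a stability estimate for a wave. It would also be useful to treat narrower networks and constant step sizes, and to find the limiting failure probability for equal flip rates.

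## Appendix A. Preliminary Lemmas

Given the labels, the thresholds $\tau_i$ are independent, and
$$\mathbb P(\tau_i>\theta)=e^{-H(\theta)},\qquad H(\theta)=-m\log\Phi\big((\kappa\theta)^{-1/\kappa}\big).$$
Define $\tau_*$ by $nH(\tau_*)=1$, and put $u=\tau_*/\log n$.

**Lemma A.1.** *For large $n$, the function $z\mapsto\log(nH(\tau_*+zu))$ vanishes at $0$ and has derivative in $[1/C,C]$ on $[-\frac12\log n,\log n]$.*

*Proof.* Put $g=(\kappa\theta)^{-1/\kappa}$. At $\theta=\tau_*$, the Gaussian tail gives $g^2=(2+o(1))\log(mn)$. So $g^2=\Theta(\log n)$ for $\theta\in[\tau_*/2,2\tau_*]$. On this interval, Mills' ratio gives
$$\frac{d\log H}{d\theta}=\frac g{\kappa\theta}\cdot\frac{\Phi'(g)}{-\Phi(g)\log\Phi(g)}=(1+o(1))\frac{g^2}{\kappa\theta}=\Theta(1/u).\qquad∎$$

**Lemma A.2.** *The event $\mathcal E$ on which the following hold has probability $1-o(1)$.*

- *(E1) Each $n_{c,j}$ is within $n^{2/3}$ of its mean.*
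- *(E2) The pairs $(y_i,r(i))$ are distinct.*
- *(E3) For all $i,c,j$, we have $\tau_*/2\le\tau_i\le C\tau_*$ and $b_{c,j}\le nu$.*
- *(E4) For both $c$, we have $\sum_{I_{c,c}}\tau_i-\sum_{I_{c,-c}}\tau_i>nu$.*

*Proof.* Hoeffding's inequality gives (E1). Each $r(i)$ is the index of the largest of $m$ independent normals, so (E2) fails with probability at most $n^2/m$.

By Lemma A.1, $\mathbb P(\min_i\tau_i<\tau_*/2)\le nH(\tau_*/2)=o(1)$. The largest of $m$ standard normals is below $\sqrt{\log m}$ with probability at most $\exp(-m^{1/3})$. A union bound gives $\tau_i\le C\tau_*$ and $b_{c,j}\le C\tau_*/\mathrm{SNR}^q\le nu$.

For (E4), condition on the labels and apply Hoeffding's inequality to the thresholds clipped to $[\tau_*/2,C\tau_*]$. The difference of the two sums is at least $n\tau_*/C$ with probability $1-o(1)$. ∎

## Appendix B. Signal-Noise Decomposition Analysis

**Proof of Lemma 5.1.** Since $\mu\perp\xi_i$, the quantity $v=\langle w_{j,r},c\mu\rangle$ satisfies $\dot v=j\|\mu\|^2v^{q-1}\dot A_c$ while it is positive, and it never changes sign. If $v(0)>0$, then
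$$v^{-\kappa}=v(0)^{-\kappa}-j\kappa\|\mu\|^2A_c.$$
For fixed $j$, the smallest right side equals $\kappa\|\mu\|^2\Delta_{c,j}$. This gives $\Delta_{c,j}>0$ and the first inequality.

For a sign $j$ with $jA_c\le0$, we have $v_+\le v(0)_+=o(1)$ for all $r$. This gives the second inequality. Finally, $dM_c/dA_c=(q\|\mu\|^2/m)\sum_{j,r}v_+^{2q-2}$, which is $O((1+|M_c|)^2)$ by the second inequality. ∎

**Lemma B.1.** *On $[0,T^*]$ we have $|M_c|=O(\log d)$ and $|\rho_{j,r,i}|=O(\rho_*)$. Both $|z_{j,r,i}-\rho_{j,r,i}|$ and $|\rho_{-y_i,r,i}|$ are $O(s+\varepsilon)$, and*
$$y_if(W,x_i)=y_iM_{\hat y_i}+\frac1m\sum_r\sigma(z_{y_i,r,i})+o(1).\tag{B.1}$$

*Proof.* Work up to the first time at which a coefficient has size $\log d$. By (5.2), $|z-\rho|=o(1)$. The coefficient $\rho_{-y_i,r,i}$ is nonpositive and decreases only while $z_{-y_i,r,i}>0$. Its size is therefore at most $\sup|z-\rho|$, and (B.1) follows.

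By (B.1), $j\dot A_c\le2ne^{-jM_c}$. With Lemma 5.1, this gives $\frac d{dt}e^{jM_c/2}\le C$ whenever $jM_c\ge0$. Since $T^*$ is polynomial in $d$, we get $|M_c|=O(\log d)$.

If $\rho=\rho_{y_i,r,i}\ge1$, then (5.1) and (B.1) give
$$\dot\rho\le C\rho^{q-1}\exp\big(|M_{\hat y_i}|-(\rho/2)^q/m\big).$$
Thus $\frac d{dt}\exp((\rho/2)^q/m)\le d^{O(1)}$, and $\rho=O(\rho_*)$. The stopping time is therefore not reached, and (5.2) gives $|z-\rho|=O(s+\varepsilon)$. ∎

**Lemma B.2.** *Let $t\le T^*$.*

*(a) Suppose that $\max_r\rho_{y_i,r,i}(t)\ge a$, where $s+\varepsilon=o(a)$. Then $\Lambda_i(T^*)-\Lambda_i(t)=O(a^{-\kappa})$. In particular, a clock advances by $O(1)$ after memorization. A coefficient $\rho_{y_i,r,i}$ that is $o(1)$ at time $t_i$ stays $o(1)$ up to $T^*$.*

*(b) Suppose that $I_{c,j}$ has a free member at time $t$. Then on $[0,t]$ we have $jM_c\ge-C$, and the free members of $I_{c,-j}$ have $\lambda_i=\Omega(1)$.*

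*Proof.* (a) A coefficient $\rho\ge a$ satisfies $\dot\rho\ge\frac12\lambda_i(\rho/2)^{q-1}$. Divide by $\rho^{q-1}$ and integrate to get the first claim. For the last claim, $\dot\rho\le2\lambda_i(\rho+e)^{q-1}$ with a constant $0<e=o(1)$. Hence $(\rho+e)^{-\kappa}$ decreases by only $O(1)$ after $t_i$.

(b) By (B.1), a free member of $I_{c,j}$ has margin at most $jM_c+2$. Therefore
$$j\dot A_c\ge\psi(jM_c+2)-n\psi(-jM_c-1),$$
which is positive when $jM_c\le-C$. Since $M_c(0)=o(1)$, the first claim follows. A free member of $I_{c,-j}$ then has margin at most $C+2$. ∎

We call a filter *dormant* on an interval if all its coefficients are $O(s)$ there. This places no restriction on its signal component.

**Lemma B.3.** *Fix a filter $(j,r)$ and times $t=t(d)\le T^*$. Call an example $k$ with $y_k=j$ subcritical if $\limsup_d\Lambda_k(t)/T_{\rm s}<\tau_{j,r,k}$.*

*(a) If all examples with label $j$ are subcritical, the filter is dormant on $[0,t]$.*

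*(b) Suppose that all of them except possibly $i$ are subcritical. Suppose also that $\tau_{j,r,i}<\infty$, $t\le t_i$, and $\lambda_i=\Omega(1)$ on $[0,t]$. Then $\Lambda_i(t)\le(\tau_{j,r,i}+o(1))T_{\rm s}$, and $|\rho_{j,r,k}(t)|=O(s+d^{-1/2})$ for $k\ne i$.*

*Proof.* We drop the indices $j,r$. While all coefficients of the filter have size at most $s\log d$, (5.2) reads $z_k=\rho_k+s(g_k+o(1))$. If $y_k=-j$, this gives $|\rho_k|\le s(|g_k|+o(1))$. If $y_k=j$, the variables $X=\rho_k/s$ and $\theta=\Lambda_k/T_{\rm s}$ satisfy
$$\frac{dX}{d\theta}=(1+o(1))(X+g_k+o(1))_+^{q-1},\qquad X(0)=0.\tag{B.2}$$
The unperturbed solution blows up exactly at $\theta=\tau_{j,r,k}$. By comparison, $X=O(1)$ for a subcritical example. This proves (a).

For (b), fix a large $L$. Until $\rho_i=Ls$, the same argument gives $\Lambda_i\le(\tau_{j,r,i}+o(1))T_{\rm s}$ and $Y:=\max_{k\ne i}|\rho_k|\le C_0s$. Here $C_0$ does not depend on $L$.

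Afterwards, use $\rho=\rho_i\in[Ls,1]$ as the time variable. While $Y\le(C_0+1)(s+\rho/\sqrt d)$, we have $z_i\ge\rho/2$ and $|z_k|\le C(s+\rho/\sqrt d)$ for $k\ne i$. Since $\lambda_k/\lambda_i=O(1)$,
$$\Big|\frac{d\rho_k}{d\rho}\Big|\le C\Big(\frac s\rho+\frac1{\sqrt d}\Big)^{q-1},\qquad\text{so}\qquad Y\le C_0s+CL^{-\kappa}s+C\rho\,d^{-(q-1)/2}.$$
The constants do not depend on $L$. For large $L$ and $d$ this improves the assumed bound on $Y$, which therefore persists. In this stage $\Lambda_i$ advances by at most $CL^{-\kappa}T_{\rm s}$. Since $L$ is arbitrary, (b) follows. ∎

**Lemma B.4.** *If all negative examples are free at time $t\le T^*$, then $\Lambda_i(t)\le(\tau_i+o(1))T_{\rm s}$ for every positive example $i$.*

*Proof.* Take $a>0$ so small that $\tau_k+a<\tau_{+,r,k}$ for all positive $k$ and all $r\ne r(k)$. Suppose that, along a subsequence, a fixed $i$ is the first positive example whose clock reaches $(\tau_i+a)T_{\rm s}$, at a time $t'\le t$. By (E2) and Lemma B.2(b), Lemma B.3(b) applies to the filter $(+,r(i))$ at time $\min\{t',t_i\}$. With Lemma B.2(a), it gives $\Lambda_i(t')\le(\tau_i+o(1))T_{\rm s}$, a contradiction. ∎

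**Proof of Lemma 5.2.** At some time before $T^*$ we have $\sum_i\lambda_i=O(T_{\rm s}/T^*)=O(1/d)$. Since $\ell=-\log(1-\psi)$ and the loss is nonincreasing, $L_S(W(T^*))=O(1/d)$.

Let $V$ be $W$ with each filter projected onto the span of $\mu,\xi_1,\dots,\xi_n$. Then $V$ follows the same flow, and $W-V$ is constant. Lemmas 5.1 and B.1 give $\|V\|^q=O(\log d)$ on $[0,T^*]$. For a fresh noise patch $\xi$, the variable $\langle w_{j,r},\xi\rangle$ is centered Gaussian with variance at most $\|V\|^2/d+O(s^2)$. Hence, at all times,
$$\mathbb E_\xi\Big|\frac1m\sum_{j,r}j\,\sigma(\langle w_{j,r},\xi\rangle)\Big|=O\big(s^q+\|V\|^qd^{-q/2}\big).\tag{B.3}$$

For $t\ge T^*$ we use the argument of Lyu and Li (2020). Let $\chi=\ell^{-1}(nL_S)$. This is a lower bound on all margins, and $\chi\ge\log d-O(1)$. Put $P=\sum_i\lambda_iy_if(W,x_i)$. Since $\psi=1-e^{-\ell}$ is subadditive as a function of $\ell$, we have $P\ge\chi\psi(\chi)$. Homogeneity and the Cauchy–Schwarz inequality give
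$$\frac d{dt}\|V\|^2=2mP,\qquad\frac d{dt}\log\chi\ge\frac{mqP^2}{\|V\|^2\chi\psi(\chi)}\ge\frac d{dt}\log\|V\|^q.$$
Thus $\chi/\|V\|^q$ is nondecreasing, and $\chi=\Theta(\|V\|^q)$ for all $t\ge T^*$. If $\chi$ stayed bounded in time, the first identity would force $\|V\|\to\infty$, a contradiction. So $L_S\to0$.

Now consider example $k$, and let $c=\hat y_k$. For $t\ge T^*$ we have $\frac d{dt}\|V\|\ge\lambda_k\|V\|^{q-1}/C$. By (5.2), all coefficients are $O(\|V\|)$. We can therefore choose $0<e=o(1)$ such that, for every filter $(y_k,r)$, we have $|z_k-\rho_k|\le e\|V\|$ for $t\ge T^*$ and $\rho_k(T^*)\le e\|V(T^*)\|$. While $\rho_k\le e\|V\|$,
$$\dot\rho_k\le2\lambda_k(2e\|V\|)^{q-1}<e\,\frac d{dt}\|V\|,$$
because $q>2$. So this bound holds forever, and
$$y_kM_c\ge\chi-(2e\|V\|)^q=\Omega(\|V\|^q).$$
On $[T_{\rm fit},T^*]$, (B.1) gives $y_kM_c\ge0.4-o(1)$. In both ranges, $y_kM_c=\Omega(1+\|V\|^q/\log d)$. Markov's inequality and (B.3) finish the proof. ∎

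## Appendix C. Benign Overfitting

**Proof of Theorem 4.3.** Since $\varepsilon=o(s)$, Lemma B.1 shows that the last term of (5.2) is $o(s)$ on $[0,T^*]$. So (B.2) holds on this whole interval, for every filter. It follows that $\Lambda_i(T^*)\le(\tau_i+o(1))T_{\rm s}$ for all $i$.

From any subsequence, extract a further one along which each $\Lambda_i(T^*)/T_{\rm s}$ has a limit $\theta_i\le\tau_i$. If $\theta_i=\tau_i$ for all $i\in I_{c,c}$, then Lemma 5.1 gives
$$b_{c,c}\ge\sum_{I_{c,c}}\tau_i-\sum_{I_{c,-c}}\tau_i,$$
contradicting (E3) and (E4). So each cluster has a correctly labeled example $k$ with $\theta_k<\tau_k$. By (B.2) its coefficients are $O(s)$, and Lemma 5.2 applies. Hence $\sup_{t\ge T_{\rm fit}}\mathrm{Err}(W(t))\to0$ almost surely on $\mathcal E$, and the loss tends to zero. ∎

**Remark C.1.** If $p_+=p_-=0$, the conclusion of Theorem 4.3 holds for every $s$ allowed by Condition 4.2. Indeed, on $[0,T^*]$ all filters are dormant until a clock reaches $\tau_*T_{\rm s}/4$. Until then the clocks in a cluster agree up to a factor $1+o(1)$, and their sum is below $nuT_{\rm s}$. Each is therefore at most $3uT_{\rm s}$, so that level is never reached. Lemma 5.2, whose proof does not use the flips, then applies to every example.

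## Appendix D. Convergence to the Wave Process

In this section $s=o(\varepsilon)$, so $T_{\rm f}=o(T_{\rm s})$.

### D.1 Response of the Signal

**Lemma D.1.** *Suppose that cluster $c$ has constant numbers $N_+,N_-\ge1$ of free positive and negative examples on $[t',t)\subseteq[0,T^*]$. Put $v=(N_+-N_-)/2$. Then for both $j$,*
$$\Delta_{c,j}(t)\le\big(\Delta_{c,j}(t')-(jv-o(1))(t-t')\big)_++o(T_{\rm f}).\tag{D.1}$$
*Every free $i\in I_{c,j}$ satisfies*
$$\Lambda_i(t)-\Lambda_i(t')=\frac{N_{-j}(t-t')+j(A_c(t)-A_c(t'))}{N_++N_-}+o(t-t'+T_{\rm f}).\tag{D.2}$$
*Moreover, up to an error $o(t-t'+T_{\rm f})$, the value $A_c(t)$ equals $A_c(t')+v(t-t')$ clipped to $[-b_{c,-}T_{\rm s},b_{c,+}T_{\rm s}]$.*

*Proof.* An example whose coefficients are all below $1/\log d$ has $\lambda_i=\psi(y_iM_c)+o(1)$. By Lemma B.2, an example is free with a larger coefficient for a total time $O(\log^\kappa d)$, and its clock advances by $O(1)$ after memorization.

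Hence on any subinterval $J$, up to errors $o(|J|+T_{\rm f})$, a free clock with label $j$ advances by $\int_J\psi(jM_c)$, and $A_c$ changes by
$$N_+\int_J\psi(M_c)-N_-\int_J\psi(-M_c).$$
The two integrals sum to $|J|$. Solving for them gives (D.2).

While $\Delta_{c,j}\ge\log d$, Lemma 5.1 gives $jM_c\le o(1)$. Over such an interval $J$, the gap therefore decreases by at least $(jv-o(1))|J|-o(T_{\rm f})$. Apply this from the last time in $[t',t]$ at which the gap is at most $\log d$, or from $t'$ if there is none. This gives (D.1). The last claim follows from (D.1) for both signs and the positivity of the gaps. ∎

### D.2 Proof of Proposition 5.4

Almost surely, the wave process has two properties.

- (G1) Each plateau ends with a single trigger, and not at an instant when some $\alpha_c$ arrives at an endpoint.
- (G2) At the end of each wave, $x_i+h_i<0$ for all $i\in R$.

For (G1), condition on the past at the start of the plateau. The arrival times are then determined, while the remaining thresholds are independent and have no finite atoms. For (G2), a wave can end only at a removal, and each removal adds to $h_i$ a Gaussian variable that has not been used before.

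Let $\mathcal T$ be the first time at which one of the four groups has no free member, or $T^*$ if that is earlier. Up to $\mathcal T$, Lemma B.2(b) gives $|M_c|=O(1)$, and free examples have $\lambda_i=\Omega(1)$.

Suppose that $i$ is memorized through a coefficient $\rho$, and that its other coefficients are $o(1)$ at time $t_i$. They remain $o(1)$ by Lemma B.2(a). On $[t_i,\mathcal T]$, the margin of $i$ is then $\rho^q/m+O(1)$. So $\frac d{dt}e^{\rho^q/m}=\Theta(\rho^{2q-2})$, which lies between $1/C$ and $C\log^2d$. Consequently
$$\rho(t)^q=m\log(1+t-t_i)+O(\log\log d).\tag{D.3}$$
Note also that $m\log T_{\rm f}=(1+o(1))\rho_*^q$.

Let $i_l$ be the trigger of wave $l$, and put $r_l=r(i_l)$ and $S_l=R_{l-1}\setminus R_l$. We drop the index $j=+1$. Starting from $U_0=\omega_0=0$, we prove by induction on $k\le K$ the conclusion of the proposition at $U_k$, together with two further statements.

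- (I1) Each $i\in S_k$ is memorized by $r_k$ at a time in $[U_k-O(T_{\rm f}),U_k-T_{\rm f}]$. Its other coefficients are $o(1)$ at that time.
- (I2) For $i\in R_k$, the ratio $\rho_{r_k,i}(U_k)/\varepsilon$ converges to the final value of $x_i$ in wave $k$.

Assume that these hold up to some $k<K$.

**Step 1: earlier filters memorize nothing more.** Fix $l\le k$. We claim that $z_{r_l,i}<0$ on $[U_l,\mathcal T]$ for all $i\in R_l$. By (I1) and (D.3), all coefficients of $r_l$ on $S_l$ equal $(a(t)+o(1))\rho_*$, where
$$a(t)=\Big(\frac{\log(t-U_l+T_{\rm f})}{\log T_{\rm f}}\Big)^{1/q}\in[1,C].$$
Its coefficients on negative examples and on examples from earlier waves are $o(1)$. Its coefficients on $R_l$ do not move while the claim holds. So (5.2) gives
$$z_{r_l,i}(t)/\varepsilon=x_i+a(t)h_i+o(1),$$
with the final values $x_i,h_i$ of wave $l$. Since $x_i\ge0$, (G2) gives $h_i<0$. The right side is thus at most $x_i+h_i+o(1)<0$, and the claim persists.

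**Step 2: the plateau.** Fix a small $a>0$. Let $U'$ be the first memorization time after $U_k$, or $(\omega_{k+1}+a)T_{\rm s}$ if that is earlier. By Lemma D.1, on $[U_k,U']$ the rescaled clocks follow the limit plateau up to $o(1)$. Here that plateau is continued past $\omega_{k+1}$ with the same free set.

For small $a$, the only pairs of a filter and an example of the same label whose limit clock reaches its threshold are $(r_l,i_l)$ with $l\le k+1$. This uses (G1) and the hypothesis on the negative clocks. By Lemma B.3(a), all filters other than $r_1,\dots,r_{k+1}$ are dormant.

By (E2), Lemma B.3(b) applies to $r_{k+1}$ and $i_{k+1}$. It gives $U'\le(\omega_{k+1}+o(1))T_{\rm s}$, so $U'$ is a memorization time. It also shows that the other coefficients of $r_{k+1}$ are $O(s+d^{-1/2})=o(\varepsilon)$. Together with Step 1, this means that $r_{k+1}$ memorizes $i_{k+1}$ at $U'$. Lemma B.3(a) then gives $U'\ge(\omega_{k+1}-o(1))T_{\rm s}$.

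**Step 3: rates during the wave.** Consider times $t=U'+\zeta T_{\rm f}\le\mathcal T$ with $\zeta$ bounded. Clocks move by $o(T_{\rm s})$, so dormant filters stay dormant. Only $r=r_{k+1}$ can memorize an example. The other coefficients of that example are $o(1)$ at that moment, so (D.3) applies.

We claim that, while the free set is constant, each free $\Lambda_i/T_{\rm f}$ advances at the rate (5.3), up to a total error $o(1)$. The rate is computed from the current free set and from $\alpha_c=\alpha_c(\omega_{k+1})$. If the two labels are tied in cluster $c$, Lemma D.1 gives the rate $1/2$. Otherwise let $j$ be the majority label.

- If $j\alpha_c<b_{c,j}$, the gap $\Delta_{c,j}$ is $\Omega(T_{\rm s})$. Lemma D.1 again gives the rate $1/2$.
- If $j\alpha_c=b_{c,j}$, then $j$ was the majority label when $\alpha_c$ arrived at this endpoint. It has been so ever since, because $N_{c,+}-N_{c,-}$ is monotone. By (G1) and (D.1) applied to the plateau, $\Delta_{c,j}(U')=o(T_{\rm f})$. By (D.1) the gap stays $o(T_{\rm f})$, so (D.2) gives the pinned rates.

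**Step 4: the wave.** For free positive $i$, put $X_i(\zeta)=\rho_{r,i}/\varepsilon$. Then $X_i(0)=o(1)$, and (5.1) and (5.2) become
$$dX_i=(1+o(1))(X_i+\eta_i)_+^{q-1}\frac{d\Lambda_i}{T_{\rm f}},\qquad\eta_i=\sum_{i'}G_{ii'}\frac{\rho_{r,i'}}{\rho_*}+o(1).\tag{D.4}$$
The sum runs over the examples memorized so far in this wave. All other coefficients have size at most $1=o(\rho_*)$, and $s=o(\varepsilon)$, which accounts for the error term. The fields $\eta_i$ are bounded, so
$$C^{-1}(X_i-C)_+^{q-1}\le\frac{dX_i}{d\zeta}\le C(X_i+C)^{q-1}.\tag{D.5}$$

Let $0=\zeta_0<\dots<\zeta_L$ be the distinct removal times of the limit wave, and put $\zeta_{L+1}=\zeta_L+3$. Suppose that the examples removed by time $\zeta_l$ are memorized at their limit times up to $o(1)$, and that $X_i(\zeta_l)\to x_i(\zeta_l)$ for the others. This holds for $l=0$.

Until the next memorization, (D.3) shows that $\eta_i\to h_i$ boundedly, and uniformly on compact subsets of $(\zeta_l,\zeta_{l+1})$. The clocks converge uniformly by Step 3. Continuous dependence for the scalar equation (D.4) gives $X_i\to x_i$ locally uniformly on $[\zeta_l,\zeta_{l+1})$. No further example is memorized before $\zeta_{l+1}-o(1)$, because memorization requires $X_i=1/\varepsilon$.

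If $l<L$, apply (D.5) near $\zeta_{l+1}$. The upper bound shows that those $X_i$ whose limits stay finite remain bounded and equicontinuous in a fixed neighborhood of $\zeta_{l+1}$. They include a member of each positive group, so $\mathcal T$ is not reached. The lower bound shows that the other examples are memorized at $\zeta_{l+1}+o(1)$.

This completes the induction on $l$. Setting $U_{k+1}=U'+(\zeta_L+2)T_{\rm f}$ gives (I1), (I2) and the conclusion at $U_{k+1}$. ∎

## Appendix E. Analysis of the Wave Process

### E.1 Proof of Lemma 5.5

Let $N=|R|\ge\sqrt n$. By (E1), all rates of positive examples lie in $[\nu_0,1]$, where $\nu_0=p_+/2$.

An entry $G_{ik}$ is not used while both $i$ and $k$ are in $R$. We may therefore generate the wave from independent standard Gaussian random walks $(h_k(l))_{l\le N+1}$, one for each $k\in R$. The field of a free example $k$ is $h_k(l)$ when $|S|=l$. The walks are defined for all $l$, whether or not the wave uses them.

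**Upper bound.** Every survivor has $h_k(l)\le0$ at the final value $l=|S|$. For fixed $l$, Hoeffding's inequality shows that more than $\frac23|Q|$ members of $Q$ satisfy this with probability at most $e^{-|Q|/18}$. Take a union bound over $l$.

**Lower bound.** We first show that the early part of a wave is fast. We then show that an example survives if its field is moderate during that part and sufficiently negative afterwards.

Choose three constants in the following order.

- Choose $a_0\ge3$ with $\sum_{a\ge1}\exp(-\sqrt{a+a_0}/4)\le1/2$.
- Choose $B$ with $2^{q-1}B^{-\kappa}/(\kappa\nu_0)\le1/8$.
- Choose $\delta_0\in(0,1/4)$ such that, for all integers $a\ge1$,
$$\tfrac34\Big(1-\Phi\big(B(a+a_0)^{1/4}+2\big)\Big)\ge4\delta_02^{-a/2}.$$
This is possible because the left side decays only like $\exp(-C\sqrt a)$.

Let $L=2^J$ be the largest power of two not exceeding $\delta_0N$. For $1\le a\le J$, put
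$$L_a=2^{-a}L,\qquad e_a=(a+a_0)^{1/4}\sqrt{L_a}.$$
Then $e_{a+1}\le\frac34e_a$. *Block* $a$ is the range $L_a\le l<2L_a$. The wave visits the blocks in the order $J,J-1,\dots,1$.

*The blocks are short.* A walk stays above $Be_a$ on block $a$ if $h(L_a)\ge Be_a+2\sqrt{L_a}$ and it then moves by at most $2\sqrt{L_a}$. By Kolmogorov's inequality, this has probability at least $4\delta_02^{-a/2}$. The expected number of such walks is thus at least $\max\{4L_a,4\delta_0\sqrt N\}$.

By Chernoff's bound, outside an event of probability $Je^{-\delta_0\sqrt N/2}$, every block has at least $2L_a$ such walks. Since $|S|<2L_a$ during block $a$, one of these examples stays in $R$ throughout the block. It satisfies $dx_k/d\zeta\ge\nu_0(x_k+Be_a)^{q-1}$. So the wave does not end in block $a$, and the block lasts at most
$$\frac{(Be_a)^{-\kappa}}{\kappa\nu_0}.\tag{E.1}$$

*Shielded examples survive.* Call $k$ *shielded* if

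1. $h_k(l)\le e_a$ throughout block $a$, for every $a$; and
2. $h_k(l)\le-e_1$ for $L\le l\le N+1$.

We claim that a shielded example has $x_k\le e_a$ at the end of block $a$. By induction, it enters the block with $x_k\le\frac34e_a$. While $x_k\le e_a$, its speed is at most $(2e_a)^{q-1}$. By (E.1) and the choice of $B$, it gains at most $e_a/8$, which proves the claim. Thus $x_k\le e_1$ when $|S|$ reaches $L$. From then on $x_k+h_k\le0$, so $k$ survives.

*Many examples are shielded.* The Gaussian maximal inequality bounds the probability that the first condition fails by $\sum_a\exp(-e_a^2/(4L_a))\le1/2$. By Kolmogorov's inequality, the second condition holds with probability at least
$$\tfrac34\,\mathbb P\big(h(L)\le-e_1-2\sqrt N\big).$$
Since $L\ge\delta_0N/2$, this is at least a positive constant, which we call $4\pi_0$.

Both conditions are decreasing events in the increments of the walk. Harris's inequality (Harris, 1960) states that two decreasing events of independent variables are nonnegatively correlated. Hence each example is shielded with probability at least $2\pi_0$, independently of the others. By Chernoff's bound, at least $\pi_0|Q|$ members of $Q$ are shielded, outside an event of probability $e^{-\pi_0|Q|/4}$.

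For large $n$, the three failure probabilities sum to at most $\exp(-n^{1/5})$. ∎

### E.2 Proof of Proposition 5.6

Fix $x\ge2$. Constants $C_x$ may also depend on $x$, and may change from line to line. We use (E1) and (E3), at a cost $o(1)$ in probability.

Let $F_k=|R_k\cap I_{-,+}|$ count the mislabeled positive examples that are free after wave $k$. Apply Lemma 5.5 to both positive groups in each of the first $K$ waves. With probability $1-o(1)$, the set $R_K$ meets both clusters, and
$$|R_k|\le(2/3)^kn,\qquad F_k\ge(\pi_0/2)^k\,np_-/3\qquad(0\le k\le K).\tag{E.2}$$
The factor $1/2$ allows for the removal of the trigger. The lemma remains applicable because $(\pi_0/2)^K\ge(\log n)^{-C}$.

**The waves follow each other closely.** Let $\phi_k$ be the common clock, at time $\omega_k$, of the free members of $I_{-,+}$, with $\phi_0=0$. Given the process up to the end of wave $k$, their thresholds are independent and conditioned only to exceed $\phi_k$. Moreover, $\phi_{k+1}$ is at most the smallest of them. Therefore
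$$\mathbb P\big(F_k(H(\phi_{k+1})-H(\phi_k))>x+k\big)\le e^{-x-k}.$$
Outside an event of probability $2e^{-x}$, summing these increments and using (E.2) gives $nH(\phi_{k+1})\le e^{C_x(k+1)}$ for all $k<K$. Since $K=o(\log n)$, Lemma A.1 yields
$$\phi_{k+1}\le\tau_*+C_x(k+1)u.\tag{E.3}$$

The free members of $I_{-,+}$ are always a minority in their cluster, so their rate is at least $1/2$. Before the first wave, the members of $I_{+,+}$ have rate at most $1/2$. Hence $\phi_1$ is at least the clock of the first trigger, and so $\phi_1\ge\min_i\tau_i$. By Lemma A.1, this minimum is at least $\tau_*-C_xu$ outside an event of probability $e^{-x}$. Consequently
$$\omega_{k+1}-\omega_1\le2(\phi_{k+1}-\phi_1)\le C_x(k+1)u.$$

**The positive clocks have little left to contribute.** The positive terms of (5.4) exceed their values at time $\omega_1$ by a total of at most
$$\sum_{k=1}^{K-1}|R_k|(\omega_{k+1}-\omega_k)+|R_K|\max_i\tau_i\le C_xnu\sum_{k\ge1}(2/3)^k(k+1)+Cn(2/3)^K\tau_*\le C_xnu.$$
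Here we used $(2/3)^K\le1/\log n$.

Before the first wave, the two rates in a cluster sum to one. So at time $\omega_1$, the positive clocks of cluster $c$ equal $(n_{c,-}\omega_1+\alpha_c)/n_c$, where $|\alpha_c|\le nu$. With (5.4), (E1) and (E.3), this gives
$$\bar\theta_c\le\frac{n_{c,+}}{n_c}\,\omega_1+C_xu,\qquad\omega_1\le\frac{\tau_*}{1-p_-}+C_xu.$$
Up to $O(n^{-1/3})$, the ratio $n_{c,+}/n_c$ equals $1-p_+$ for $c=+1$, and equals $p_-<1-p_+$ for $c=-1$. Therefore, with probability at least $1-3e^{-x}-o(1)$, the set $R_K$ meets both clusters and
$$\max_c\bar\theta_c\le\beta\tau_*+C_xu,\qquad\beta=\frac{1-p_+}{1-p_-}\in(\tfrac12,1].\tag{E.4}$$

**No negative threshold is reached.** Given the labels, the wave process and the numbers $\bar\theta_c$ are independent of the negative thresholds. Hence
$$\mathbb P(\mathcal G)\ge\big(1-3e^{-x}-o(1)\big)\exp\big(-nH(\beta\tau_*+C_xu)\big).$$
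If $p_-<p_+$, then $\beta<1$, and Lemma A.1 gives $nH(\beta\tau_*+C_xu)\to0$. Letting $n\to\infty$ and then $x\to\infty$ shows that $\mathbb P(\mathcal G)\to1$. If $p_-=p_+$, take $x=2$. Lemma A.1 then bounds $nH(\tau_*+C_xu)$ by a constant, so $\mathbb P(\mathcal G)$ is bounded away from zero. ∎

## References

- Bartlett, P. L., Long, P. M., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. *Proceedings of the National Academy of Sciences*.
- Boursier, E. and Flammarion, N. (2025). Early alignment in two-layer networks training is a two-edged sword. *Journal of Machine Learning Research*.
- Cao, Y., Chen, Z., Belkin, M. and Gu, Q. (2022). Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
- Chatterji, N. S. and Long, P. M. (2021). Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. *Journal of Machine Learning Research*.
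- Frei, S., Chatterji, N. S. and Bartlett, P. L. (2022). Benign overfitting without linearity: Neural network classifiers trained by gradient descent for noisy linear data. arXiv:2202.05928.
- George, E., Murray, M., Swartworth, W. and Needell, D. (2023). Training shallow ReLU networks on noisy data using hinge loss: When do we overfit and is it benign? arXiv:2306.09955.
- Gusev, Y., Golikov, E. and Yarotsky, D. (2026). The accuracy well: Nonmonotone accuracy dynamics at vanishing initialization. arXiv:2610.20439.
- Han, A., Huang, W., Zhou, Z., Niu, G., Chen, W., Yan, J., Takeda, A. and Suzuki, T. (2025). On the role of label noise in the feature learning process. arXiv:2505.18909.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*.
- Jacot, A., Ged, F., Şimşek, B., Hongler, C. and Gabriel, F. (2021). Saddle-to-saddle dynamics in deep linear networks: Small initialization training, symmetry, and sparsity. arXiv:2106.15933.
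- Kou, Y., Chen, Z., Chen, Y. and Gu, Q. (2023). Benign overfitting in two-layer ReLU convolutional neural networks. arXiv:2303.04145.
- Kunin, D. et al. (2025). Alternating gradient flows: A theory of feature learning in two-layer neural networks. arXiv:2506.06489.
- Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *International Conference on Learning Representations*.
- Mehta, H., Cutkosky, A. and Neyshabur, B. (2020). Extreme memorization via scale of initialization. arXiv:2008.13363.
- Pesme, S. and Flammarion, N. (2023). Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488.
- Shang, S., Meng, X., Cao, Y. and Zou, D. (2024). Initialization matters: On the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139.
- Town, J., Boursier, E., Lewis, B., Englert, M. and Lazić, R. (2026). Mildly overparameterized ReLU networks on orthogonal data: Incremental learning and implicit bias. arXiv:2605.27097.
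- Wen, K., Teng, J. and Zhang, J. (2022). Benign overfitting in classification: Provably counter label noise with larger models. arXiv:2206.00501.
- Woodworth, B. et al. (2020). Kernel and rich regimes in overparametrized models. *Conference on Learning Theory*.
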